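# Fill-In Versus Conditioning in the Interior-Point Solution of Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior-point method of Zhang and Lavaei solves a rank-$k$, size-$n$ semidefinite program using a preconditioner whose dense factorization takes $\Theta(n^3k^3)$ flops. The preconditioner has a sparse augmented form, which raises the hope of a much cheaper factorization. We determine how much can be saved on their test problem, nuclear-norm completion of a square rank-$k$ matrix with Gaussian factors, when $n/k$ exceeds a large constant. We allow any sampling pattern chosen independently of the matrix. With constant probability, it must give exact, strictly complementary recovery and a limiting preconditioned condition number of $O(K)$, after discarding $k^2$ outliers. Over all such patterns and all elimination orderings, the least cost of sparse factorization is $\Theta(n^3k^3/K^3+n^{3/2}k^{9/2})$ flops. We also show that the least treewidth of a recovering pattern is $(2+o(1))\sqrt{nk}$ when $k\to\infty$ and $k=o(n)$.

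## I. Introduction

Let $M$ be a $p\times p$ matrix of rank $k$, observed on a pattern $\Omega$. Its completion of least nuclear norm is found by the semidefinite program of size $n=2p$

$$\text{minimize }\operatorname{tr}X\quad\text{subject to}\quad X_{i,p+j}=M_{ij}\ \ \forall (i,j)\in\Omega,\qquad X\succeq0. \tag{SDP}$$

The feasible slack matrices of the dual are

$$S=I-\mathcal Y\succeq0,\qquad \mathcal Y=\begin{bmatrix}0&Y\\Y^T&0\end{bmatrix},\qquad Y\text{ supported on }\Omega. \tag{SDD}$$

Zhang and Lavaei [1] solve the interior-point Hessian equation by preconditioned conjugate gradients (PCG), with (SDP) as their test problem. Their preconditioner takes $\Theta(n^3k^3)$ flops and $\Theta(n^2k^2)$ memory. They implement it as a sparse augmented matrix, and suggest that favorable structure can reduce the factorization cost to about $n^2k^2$, or even $nk$ [1, Sec. IV-B].

This paper determines how far that saving can go on (SDP). Under the assumptions below, keeping the preconditioned condition number at most $K$ forces a dense block in the factor of order

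$$s_\star=k\max\{n/K,\ \sqrt{nk}\},$$

up to a constant (Theorem 5). Conversely, some pattern achieves condition number $O(K)$ with $O(s_\star^3)$ flops (Theorem 8). There are three consequences.

- If the condition number is bounded independently of dimension, then no pattern and no ordering improves on the time and memory figures of [1].
- A cost of $O(n^2k^2)$ flops is attainable exactly when $k=O(n^{1/5})$, and it forces $K=\Omega((nk)^{1/3})$.
- A cost of $O(nk)$ is never attainable. Exact recovery alone forces $\Omega(n^{3/2}k^{9/2})$.

We also find the limit of chordal decomposition, the main alternative discussed in [1]. For $1\ll k\ll n$, the least treewidth of a recovering pattern is $(2+o(1))\sqrt{nk}$ (Theorem 11).

### A. Assumptions

**Assumption 1 (Data).** As in [1, Sec. V], $M$ is the product of independent standard Gaussian matrices of sizes $p\times k$ and $k\times p$. The pattern $\Omega$ is arbitrary, but is fixed before $M$ is drawn.

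We say that $\Omega$ *succeeds* if $M$ is the unique completion of least nuclear norm and (SDP) is strictly complementary. The latter is a standing assumption of [1].

**Assumption 2 (Cost).** The augmented matrix is factored by symmetric elimination in any order, without exploiting numerical cancellation. A pivot with $d$ uneliminated neighbors costs $d^2$ flops and $d$ words of memory.

Our lower bounds on cost concern this factorization, and not every algorithm for (SDP).

### B. Related work

Earlier work falls into three groups.

The first group develops spectral preconditioners. These were introduced by Toh and Kojima [2], made efficient in [1], and extended in [3], [4]. The preconditioner of Chiu and Zhang [4] is stable at high accuracy and still costs $O(n^3k^3)$. They also give a factorization-free variant whose guarantee depends on an additional injectivity constant. Lower bounds for linear systems are known in the matrix-vector model [5], but they use dense hidden matrices and do not cover the data of (SDP).

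The second group exploits small treewidth [6], and Gu and Song [7] list matrix completion as an application. In [1], this approach is excluded for uniformly random patterns, using Gao's treewidth bounds [8]. Large treewidth also forces fill-in, by classical separator arguments [9]. Neither fact restricts a pattern designed to have small separators. We instead derive the absence of small separators from recovery itself.

The third group asks which patterns permit recovery. Connectivity is necessary [10]. The sample complexity of random patterns has recently been sharpened [11], [12], and expanders suffice under a strong incoherence condition [13]. We know of no published bound on the fill-in or treewidth needed by arbitrary recovering patterns.

We borrow several ideas. Comparing square-root fluctuations with the size of a boundary comes from optimal matching [14]. That vertex cuts limit the spectral gap under every reweighting is known for Markov chains [15]. Our construction uses the capacity profile of Leiserson's fat-trees [16].

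### C. Notations

We view $\Omega$ as a bipartite graph on $n$ *vertices*, the rows and columns, and write $\operatorname{tw}$ for treewidth. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The eigenvalues of $S$ are $\sigma_1(S)\le\dots\le\sigma_n(S)$, and $J=\operatorname{diag}(I_p,-I_p)$.

Positive constants $c,C$ may change from line to line. A statement holds *with high confidence* if, for every $\delta>0$, it holds with probability at least $1-\delta$ once its constants and a lower bound on $n/k$ are chosen in terms of $\delta$ alone.

## II. The Preconditioner and Its Limit

### A. Cost and quality

On the central path, all three scalings in [1] are multiples of $W=S_\mu^{-1}$, and the multiple does not affect the ratios below. Following [1], put $\tau=\lambda_{\min}(W)$ and write $W=W_0+LL^T$. Here $W_0$ is obtained by lowering the $k$ largest eigenvalues of $W$ to $\tau$. Up to a common factor, the Hessian and the sparse preconditioner are the quadratic forms

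$$\begin{aligned}H(Y)&=\|W_0^{1/2}\mathcal YW_0^{1/2}\|_F^2+2\|W_0^{1/2}\mathcal YL\|_F^2+\|L^T\mathcal YL\|_F^2,\\ \hat H(Y)&=\tau^2\|\mathcal Y\|_F^2+2\tau\|\mathcal YL\|_F^2.\end{aligned}\tag{1}$$

With $\lambda_j$ denoting the $j$-th largest eigenvalue, we measure quality by

$$\kappa_0=\limsup_{\mu\to0}\frac{\|W_0\|}{\tau},\qquad \hat\kappa=\limsup_{\mu\to0}\frac{\lambda_{k^2+1}(\hat H^{-1}H)}{\lambda_{\min}(\hat H^{-1}H)}.$$

The number $\hat\kappa$ enters the PCG iteration bound of [1], where it is estimated by $\hat\kappa\le\kappa_0^2$ [1, Lemma 9]. Our results hold for both measures.

The graph $\mathcal G$ of the augmented matrix has $k$ *variable nodes* for each vertex and one *entry node* for each element of $\Omega$. Since $L$ is treated as dense, an entry node is adjacent to all $2k$ variable nodes of its endpoints. There are no other edges.

### B. Dual certificates

We may write $M=U\Lambda V^T$ with $\Lambda\succ0$ and

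$$U=G_1T_1,\qquad V=G_2T_2,\qquad T_i=(G_i^TG_i/p)^{-1/2},$$

where $G_1,G_2\in\mathbb R^{p\times k}$ are independent and standard Gaussian. To see this, put the two factors of $M$ in polar form. Rotating the second orthonormal part by a function of the two positive parts preserves the joint law, and one such rotation makes $\Lambda$ positive definite.

Stack $R=[U;V]$ and $G=[G_1;G_2]$, with rows $r_v$ and $g_v$. A *certificate* is a matrix $S$ in (SDD) with $SR=0$. By complementary slackness, $R\Lambda R^T$ is optimal exactly when a certificate exists. Every certificate satisfies

$$JS+SJ=2J,\qquad 0\preceq S\preceq2I,\tag{2}$$

and has a spectrum symmetric about $1$. When $\Omega$ succeeds, $S_\mu$ converges to the analytic center $S^\star$ [17]. This is the unique certificate of rank $n-k$ that maximizes the product of the nonzero eigenvalues.

**Proposition 1.** *Suppose that $n\ge4k$ and that $\Omega$ succeeds with positive probability. Then, almost surely on the event of success,*

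$$\kappa_0=2/\sigma_{k+1}(S^\star),\qquad \hat\kappa\ge1/\sigma_{2k+1}(S^\star).$$

*Proof.* The first formula follows from $\tau\to1/2$.

We claim that sampling on $\Omega$ is almost surely injective on the tangent space of the rank-$k$ manifold at $M$. The rank of this differential is maximal off a null set, because its minors are polynomials in the factors. If the maximal rank were deficient, then sampling would locally be a projection with fibers of positive dimension. Uniquely recovered matrices meet each fiber at most once, so they would form a null set by Fubini's theorem. This proves the claim.

For small $\mu$, write $L=Q\Theta$ with $Q=[U_\mu;V_\mu]$ orthonormal. Then $\operatorname{range}Q\to\operatorname{range}R$ and $\|\Theta^{-1}\|\to0$. Also, $JQ$ spans the top $k$ eigenvectors of $S_\mu$, so $U_\mu^TU_\mu=V_\mu^TV_\mu=I/2$.

Let the columns of $N=[N_1;N_2]\in\mathbb R^{n\times k}$ be orthogonal to $Q$ and $JQ$. Injectivity persists uniformly on nearby tangent spaces. Hence some $Y$ supported on $\Omega$ has tangential part $2(N_1V_\mu^T+U_\mu N_2^T)$. It can be chosen linear in $N$, with norm $O(\|N\|_F)$ as $\mu\to0$. Then $\mathcal YQ=N$ and $L^T\mathcal YL=0$, so

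$$\frac{H(Y)}{\hat H(Y)}=\frac{\|W_0^{1/2}N\Theta\|_F^2}{\tau\|N\Theta\|_F^2}+o(1).$$

Take the columns of $N$ in the span of eigenvectors $k+1,\dots,2k+1$ of $S_\mu$. This gives a space of dimension $k(k+1)>k^2$ on which the ratio is at least $1/(\tau\sigma_{2k+1})-o(1)$. Taking them along eigenvector $p+1$, whose eigenvalue is at least $1$, gives a ratio of at most $1/\tau+o(1)$. The min-max principle completes the proof. ∎

### C. Random imbalances

Let $D$ be real and diagonal with $\|D\|\le1$, and let $r\ge1$. Bernstein's inequality and a net on the sphere [18] give, with probability at least $1-e^{-r}$ and an absolute constant $C$,

$$\|G^TDG-(\operatorname{tr}D)I\|\le C\big(\|D\|_F\sqrt{k+r}+k+r\big).\tag{3}$$

In particular, $\|T_i-I\|\le C\sqrt{k/n}$ with high confidence.

For a vertex set $\mathcal I$, let $R_{\mathcal I}$ be $R$ with all other rows set to zero. Define the *imbalance* $\Delta(\mathcal I)=R_{\mathcal I}^TJR_{\mathcal I}$. Suppose that $\mathcal I$ contains $a$ rows and $a'$ columns. Let $D_1$ be the diagonal indicator of those rows minus $(a/p)I$, and define $D_2$ likewise. Both are traceless, and

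$$\sum_{\text{rows }v\in\mathcal I}r_vr_v^T=aI+T_1G_1^TD_1G_1T_1,\tag{4}$$

with a similar identity for the columns. Put $D=\operatorname{diag}(D_1,-D_2)$. Then (3) gives, with high confidence,

$$\|\Delta(\mathcal I)-(a-a')I-G^TDG\|\le Ck,\qquad \|D\|_F^2=a\Big(1-\frac ap\Big)+a'\Big(1-\frac{a'}p\Big).\tag{5}$$

## III. Lower-Bounding the Fill-In

### A. The main idea

A certificate must carry the imbalance of every set across its boundary. We show that, in nuclear norm, an observed entry carries $O(1)$ and a vertex carries $O(k)$. These are also the numbers of nodes that they contribute to $\mathcal G$. Accordingly, define

$$\partial(\mathcal I)=\sum_{v\in\mathcal I}\min\{k,\ \text{number of neighbors of $v$ outside }\mathcal I\}.$$

**Lemma 2.** *Fix $\mathcal I$. With high confidence, every certificate $S$ satisfies*

$$\operatorname{tr}(R_{\mathcal I}^TSR_{\mathcal I})+\|\Delta(\mathcal I)\|_*\le C(\partial(\mathcal I)+k^2).$$

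*Proof.* For $v\in\mathcal I$, let $\Pi_v$ project onto the span of the $g_w$, where $w$ ranges over the neighbors of $v$ outside $\mathcal I$. Condition on the rows of $G$ outside $\mathcal I$, and define the seminorm

$$\psi(Z)=\Big(\sum_{v\in\mathcal I}\|\Pi_vZg_v\|^2\Big)^{1/2},\qquad Z\in\mathbb R^{k\times k}.$$

For fixed $Z$ with $\|Z\|\le1$, it is $1$-Lipschitz in the remaining Gaussians, and $\mathbb E\psi(Z)^2\le\partial(\mathcal I)$. Gaussian concentration over a $1/2$-net of size $5^{k^2}$ gives, with high confidence,

$$\psi_\star:=\sup_{\|Z\|\le1}\psi(Z)\le C\big(\sqrt{\partial(\mathcal I)}+k\big).$$

Let $N=SR_{\mathcal I}=-SR_{\mathcal I^c}$. For a row vertex $v\in\mathcal I$, the corresponding row of $N$ is $N_v=T_2h_v$ with $h_v\in\operatorname{range}\Pi_v$. Hence $\langle Zr_v,N_v\rangle=\langle\Pi_vT_2ZT_1g_v,h_v\rangle$. Column vertices are symmetric. By Cauchy–Schwarz,

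$$\sum_{v\in\mathcal I}|\langle Zr_v,N_v\rangle|\le C\psi_\star\|N\|_F\qquad\text{whenever }\|Z\|\le1.\tag{6}$$

Since $S^2\preceq2S$, taking $Z=I$ gives

$$\|N\|_F^2\le2\operatorname{tr}(R_{\mathcal I}^TN)\le C\psi_\star\|N\|_F.$$

The right side of (6) is therefore at most $C\psi_\star^2$, which bounds the trace. By (2), $2\Delta(\mathcal I)=R_{\mathcal I}^TJN+N^TJR_{\mathcal I}$. Maximizing (6) over $Z$ bounds the nuclear norm. ∎

**Lemma 3.** *Fix $\mathcal I$ with $n/20\le|\mathcal I|\le n/4$. With high confidence, $\|\Delta(\mathcal I)\|_*\ge ck\sqrt{nk}$.*

*Proof.* In (5) we have $\|D\|_F^2\ge n/40$. The error has nuclear norm at most $Ck^2$, which is negligible when $n/k$ is large.

For $k=1$, the Berry–Esseen theorem shows that $G^TDG$ lies in any given interval of length $c\sqrt n$ with probability $O(c+n^{-1/2})$.

For $k\ge2$, let $G',G''$ be disjoint groups of $h=\lfloor k/2\rfloor$ columns of $G$. The off-diagonal block $G'^TDG''$ is unaffected by the term $(a-a')I$. Given $G'$, it has the law of $(G'^TD^2G')^{1/2}\Gamma$, with $\Gamma\in\mathbb R^{h\times h}$ standard Gaussian. With high confidence, $G'^TD^2G'\succeq(n/80)I$ by (3), and $\|\Gamma\|_*\ge\|\Gamma\|_F^2/\|\Gamma\|\ge ch^{3/2}$. ∎

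### B. Extending to the augmented matrix

**Lemma 4.** *Suppose that $s=\operatorname{tw}(\mathcal G)+1\le nk/10^4$ and $n\ge20$. There are disjoint vertex sets $\mathcal I_0,\mathcal I_1',\mathcal I_2',\mathcal I_3'$ such that, for $j=1,2,3$ and $\mathcal I_j=\mathcal I_j'\cup\mathcal I_0$,*

$$|\mathcal I_j'|\ge n/20,\qquad|\mathcal I_j|\le n/4,\qquad\partial(\mathcal I_j)\le40s.$$

*Proof.* Root an optimal tree decomposition. Repeatedly take a lowest bag whose subtree holds more than $nk/40$ remaining variable nodes, delete the bag, and set that subtree aside. This deletes a set $\Sigma$ of at most $40s$ nodes. Each component of $\mathcal G-\Sigma$ has at most $nk/40$ variable nodes.

Let $\mathcal I_0$ consist of the vertices whose variable nodes all lie in $\Sigma$, so that $|\mathcal I_0|\le n/250$. Label every other vertex by the component of one of its surviving nodes. If an incident entry node survives, then all surviving nodes of the vertex lie in that component. Otherwise the vertex is alone in its class. Thus each class has at most $\max\{1,\ n/40+|\Sigma|/k\}\le n/20$ vertices.

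Greedily form three disjoint unions of classes $\mathcal I_j'$, each of size between $n/20$ and $n/10$. An edge from $\mathcal I_j'$ to the complement of $\mathcal I_j$ joins different classes, so its entry node lies in $\Sigma$. Each vertex of $\mathcal I_0$ accounts for $k$ other nodes of $\Sigma$. Hence $\partial(\mathcal I_j)\le|\Sigma|$. ∎

### C. Complexity analysis

**Theorem 5.** *For every $\epsilon\in(0,1)$ there are $c,C>0$ such that the following holds under Assumptions 1 and 2, for $n\ge Ck$ and $1\le K\le\infty$. Suppose that, with probability at least $\epsilon$, the pattern $\Omega$ succeeds and $\min\{\kappa_0,\hat\kappa\}\le K$. Then every elimination ordering costs at least $cs_\star^3$ flops and $cs_\star^2$ memory.*

*Proof.* Every filled graph is chordal, so it contains a clique of size $s=\operatorname{tw}(\mathcal G)+1\ge2$. Eliminating this clique costs $\Omega(s^3)$ flops and $\Omega(s^2)$ memory. It therefore suffices to prove $s\ge cs_\star$. Since $s_\star\le nk$, we may assume that Lemma 4 applies.

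Its sets do not depend on $M$. We can thus choose an outcome on which the hypothesis of the theorem holds, together with Proposition 1 and Lemmas 2 and 3 for the sets $\mathcal I_j$. By (3) and (4), we may also require $R_{\mathcal I_j'}^TR_{\mathcal I_j'}\succeq cnI$.

Lemmas 2 and 3 give $ck\sqrt{nk}\le C(s+k^2)$. For large $n/k$, this implies $s\ge ck\sqrt{nk}\ge k^2$.

Next let $Z=[R_{\mathcal I_1},R_{\mathcal I_2},R_{\mathcal I_3}]$. The sets $\mathcal I_j'$ are disjoint from each other and from $\mathcal I_0$, so $Z^TZ\succeq cnI$. Ky Fan's principle and Lemma 2 give

$$k\,\sigma_{2k+1}(S^\star)\le\sum_{j\le3k}\sigma_j(S^\star)\le\operatorname{tr}\big[(Z^TZ)^{-1}Z^TS^\star Z\big]\le Cs/n.$$

By Proposition 1, both $\kappa_0$ and $\hat\kappa$ are at least $cnk/s$. Hence $s\ge cnk/K$. ∎

## IV. Attaining the Lower Bound

Recovery needs only one good certificate. Conditioning is harder to control, because it is decided by the analytic center, which we cannot choose. We use tree-shaped patterns, on which the center has a closed form along each edge.

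### A. Certificates from flows

Partition $\{1,\dots,p\}$ into *blocks* $a$ of sizes $n_a$, and take a connected graph on the blocks. Observe $(i,j)$ when the blocks of $i$ and $j$ are equal or adjacent. Put $P_a=U_a^TU_a$ and $Q_a=V_a^TV_a$, and assume that they are positive definite. A *flow* is a family of symmetric matrices on the edges with

$$\Phi_{ab}=-\Phi_{ba},\qquad\sum_{b\sim a}\Phi_{ab}=P_a-Q_a.$$

On a tree the flow is unique: $\Phi_{ab}$ is the sum of $P_c-Q_c$ over the side containing $a$.

Call $z\in\mathbb R^n$ *coarse* if its row and column parts in each block have the form $U_ax_a$ and $V_ay_a$. Given $k\times k$ matrices $F_{ab}$ for equal or adjacent blocks, set

$$Y_{ab}=U_aP_a^{-1}F_{ab}Q_b^{-1}V_b^T.\tag{7}$$

Then $S$ is the identity on the orthogonal complement of the coarse space. On the coarse space, $z^TSz$ equals

$$q=\sum_a(x_a^TP_ax_a+y_a^TQ_ay_a)-2\sum_{a,b}x_a^TF_{ab}y_b.\tag{8}$$

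The condition $SR=0$ says that $F$ has *marginals* $\sum_bF_{ab}=P_a$ and $\sum_aF_{ab}=Q_b$. Call $F$ *admissible* if, in addition, $q$ is positive except on the *constants*, where all $x_a$ and $y_a$ coincide.

**Lemma 6.** *If some flow satisfies $\sum_{b\sim a}\|\Phi_{ab}\|<\lambda_{\min}(P_a+Q_a)$ for all $a$, then an admissible $F$ exists and the pattern succeeds.*

*Proof.* Take $c_{ab}=c_{ba}$ slightly larger than $\|\Phi_{ab}\|$, and put

$$F_{ab}=\tfrac12(c_{ab}I+\Phi_{ab}),\qquad F_{aa}=\tfrac12\Big(P_a+Q_a-\sum_{b\sim a}c_{ab}I\Big).$$

These matrices are positive definite and have the required marginals. Thus $q=\sum_{a,b}(x_a-y_b)^TF_{ab}(x_a-y_b)$, which vanishes only on constants. The resulting certificate has rank $n-k$, so every optimal $X$ has the form $R\Theta R^T$. The observations within any one block force $\Theta=\Lambda$. ∎

### B. The analytic center on a tree

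Write $\operatorname{osc}_{ab}$ for the Euclidean diameter of $\{x_a,x_b,y_a,y_b\}$.

**Lemma 7.** *Suppose that the blocks form a tree of maximum degree at most three, and that*

$$\|P_a-n_aI\|,\quad\|Q_a-n_aI\|,\quad\|\Phi_{ab}\|\ \le\ n_a/20\qquad\text{for all }a\text{ and }b\sim a.\tag{9}$$

*Then the pattern succeeds and $S^\star$ has the form (7). For an absolute constant $c$, its form (8) satisfies*

$$q\ge c\sum_{\text{edges }ab}\min\{n_a,n_b\}\operatorname{osc}_{ab}^2.$$

*Proof.* Success follows from Lemma 6. Multiplying $Y$ on either side by the reflection in the corresponding coarse space preserves the certificates and their spectra. The center is unique, so it is fixed by both reflections and has the form (7). Its $F$ therefore maximizes $\det q$, taken modulo constants, over admissible families. We may assume that the tree has an edge.

*Step 1: One edge.* Let $q_a$ and $q_{ab}$ be the minima of $q$ over the variables of all blocks other than $a$, or other than $a$ and $b$. Each eliminated branch touches only one end of the edge $ab$. Hence $q_{ab}$ has the form (8) on two blocks, with coefficients $P',Q',F'$, where $F'_{ab}=F_{ab}$ and $F'_{ba}=F_{ba}$.

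This form vanishes exactly on constants. So $P',Q'$ are positive definite and are the marginals of $F'$. It follows that

$$P_a'-Q_a'=F_{ab}-F_{ba}=\Phi_{ab},\qquad B:=P_a'+P_b'=Q_a'+Q_b'.$$

A change in the four blocks of $F$ on this edge, with zero marginals, causes the same change in $F'$. It leaves $P'$, $Q'$ and $\det q/\det q_{ab}$ fixed. Thus $F'$ maximizes $\det q_{ab}$.

The marginals prescribe $k$ singular pairs, of value $1$, of the $2k\times2k$ matrix $\operatorname{diag}(P')^{-1/2}F'\operatorname{diag}(Q')^{-1/2}$. The complementary block is free. If its singular values are $\theta_i$, then $\det q_{ab}$ is proportional to $\prod_i(1-\theta_i^2)$. The maximizer has all $\theta_i=0$, which gives $F'_{cd}=P_c'B^{-1}Q_d'$ for $c,d\in\{a,b\}$.

Put $\hat x=B^{-1}\sum_cP_c'x_c$ and $\hat y=B^{-1}\sum_cQ_c'y_c$, and write $\|x\|_P^2=x^TPx$. Then

$$q_{ab}=\sum_{c\in\{a,b\}}\big(\|x_c-\hat x\|_{P_c'}^2+\|y_c-\hat y\|_{Q_c'}^2\big)+\|\hat x-\hat y\|_B^2.\tag{10}$$

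*Step 2: Summing the edges.* Give the variables, modulo constants, the Gaussian density proportional to $e^{-q_{ab}/2}$. By (10), the three vectors $(x_c-\hat x)_c$, $(y_c-\hat y)_c$ and $\hat x-\hat y$ are independent. Their covariance blocks are $\delta_{cd}P_c'^{-1}-B^{-1}$, $\delta_{cd}Q_c'^{-1}-B^{-1}$ and $B^{-1}$. Thus $\zeta_c=x_c-y_c$ has covariance

$$\rho_c=P_c'^{-1}+Q_c'^{-1}-B^{-1},\tag{11}$$

and $q_c=\zeta_c^T\rho_c^{-1}\zeta_c$. In particular, $\rho_c$ does not depend on the chosen edge.

The cross-covariance of $\zeta_a$ and $\zeta_b$ is $-B^{-1}$. Reversing the sign of the summand $\hat x-\hat y$ in $\zeta_b$ preserves $\rho_b$, but changes the cross-covariance to $-3B^{-1}$. Correlations cannot exceed one, so

$$\|\rho_a^{-1/2}B^{-1}\rho_b^{-1/2}\|\le1/3.$$

The covariance of $(\zeta_a,\zeta_b)$ is therefore at most $\frac43\operatorname{diag}(\rho_a,\rho_b)$, which gives $q_a+q_b\le\frac43q_{ab}$.

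The standard factorization of a Gaussian model on a tree [19] reads

$$q=\sum_{\text{edges }ab}q_{ab}-\sum_a(\deg a-1)q_a.\tag{12}$$

It also holds for our singular form, because the contribution of each eliminated branch at $a$ appears $\deg a-1$ times in each sum. Since $\deg a-1\le\frac23\deg a$, we obtain

$$q\ge\Big(1-\frac23\cdot\frac43\Big)\sum_{\text{edges }ab}q_{ab}=\frac19\sum_{\text{edges }ab}q_{ab}.\tag{13}$$

*Step 3: The edge weights.* By (11), $P_a',Q_a'\succeq\rho_a^{-1}$. We claim that $\rho_a^{-1}\succeq(n_a/10)I$.

First suppose that $\rho_a^{-1}\succeq(n_a/20)I$. On each edge at $a$, the bound $\|P_a'-Q_a'\|\le n_a/20$ gives

$$P_a'\preceq2Q_a',\qquad Q_a'\preceq2P_a'.\tag{14}$$

Then (11) yields $P_a'+Q_a'\preceq6\rho_a^{-1}$. Comparing diagonal coefficients in (12) gives

$$1.9\,n_aI\preceq P_a+Q_a\preceq\sum_{b\sim a}(P_a'+Q_a')\preceq18\rho_a^{-1},$$

which implies the claim. So $\lambda_{\min}(\rho_a^{-1})/n_a$ never lies in $[1/20,1/10)$.

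Now replace $P_a$ by $(1-t)n_aI+tP_a$, and likewise $Q_a$, for $t\in[0,1]$. Condition (9) persists, and the construction in Lemma 6 supplies an admissible family. The admissible set is bounded, and $\log\det q$ has a negative definite Hessian on it. Its maximizer is thus continuous in $t$, by the implicit function theorem. At $t=0$ the flow vanishes, so (14) and the claim hold outright. By continuity, the claim holds at $t=1$.

Substituting $P_c',Q_c'\succeq(n_c/10)I$ into (10) and (13) proves the lemma. ∎

### C. Complexity analysis

Let $w=\max\{p/K,\sqrt{pk}\}$. For a large constant $A$, define the nonincreasing sequence

$$\ell_d=\Big\lceil A\big(w\sqrt{(d+1)2^{-d}}+k+\log p\big)\Big\rceil.$$

Start with all $p$ indices at depth $0$. At depth $d$, a set with fewer than $3\ell_d$ indices becomes a leaf block. Any other set keeps $\ell_d$ indices as a block and divides the rest as evenly as possible between two children.

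Provided that $p\ge\ell_0$, a block at depth $d$ has $\ell_d\le n_a<3\ell_d$. Its subtree has at most $p2^{-d}$ indices. Adjacent blocks have comparable sizes.

**Theorem 8.** *For every $\epsilon\in(0,1)$ there is $C$ such that the following holds under Assumptions 1 and 2, for $n\ge Ck$ and $1\le K<\infty$. Some pattern succeeds with $\max\{\kappa_0,\hat\kappa\}\le CK$, with probability at least $1-\epsilon$. It has an elimination ordering that costs at most $Cs_\star^3$ flops and $Cs_\star^2\log^2n$ memory.*

*Proof.* If $3\ell_0>p$, then $s_\star\ge cnk$, and we observe every entry. By Lemma 7 the center has $Y=UV^T/p$, so $\kappa_0=2$ and $\hat\kappa\le4$. Eliminating the entry nodes first gives the stated cost. Otherwise, we use the tree above.

*Recovery.* Apply (3) and (4) to every block with $r=\log(p/\delta)$, and to every subtree at depth $d$ with $r=2d+\log(1/\delta)$. The total failure probability is $O(\delta)$. For $A$ large in terms of $\delta$, the block estimates in (9) hold, and

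$$\Big\|\sum_{c\,\in\,\text{subtree at depth }d}(P_c-Q_c)\Big\|\le\ell_d/20.\tag{15}$$

Thus Lemma 7 applies.

*Cost.* Eliminate the $O(\sum_an_a^2)$ entry nodes first, at $4k^2$ flops each. Then eliminate the variable nodes block by block, from the leaves to the root. Each pivot meets only its own block and its parent, and so has $O(kn_a)$ neighbors. There are at most $p/(k+\log p)$ blocks. The flop count is therefore at most

$$Ck^3\sum_an_a^3\le Ck^3\Big(w^3\sum_d(d+1)^{3/2}2^{-d/2}+p(k+\log p)^2\Big)\le Ck^3w^3.$$

Similarly, the memory is at most $Ck^2\sum_an_a^2\le Ck^2w^2\log^2n$. Finally, $kw\le s_\star$.

*The bound on $\kappa_0$.* For coarse $z$, subtract the constant $x_{\rm root}$ and telescope along paths from the root. Assign each edge the depth of its child. Minkowski's inequality and Lemma 7 give

$$\operatorname{dist}(z,\operatorname{range}R)\le C\sum_{d\ge1}\Big(p2^{-d}\sum_{ab\text{ at depth }d}\operatorname{osc}_{ab}^2\Big)^{1/2}\le C\sqrt q\sum_d\sqrt{\frac{p2^{-d}}{\ell_d}}\le C\sqrt{Kq}.$$

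Since $S^\star$ is the identity off the coarse space, $\sigma_{k+1}(S^\star)\ge c/K$. Hence $\kappa_0\le CK$.

*The bound on $\hat\kappa$.* Let $\bar W=\lim_{\mu\to0}W_0$. We first show that

$$\mathcal YR=0\quad\Longrightarrow\quad\|\bar W^{1/2}\mathcal Y\bar W^{1/2}\|_F^2\le CK\|\mathcal Y\|_F^2.\tag{16}$$

Split $\mathcal Y$ according to the coarse space and its complement. The matrix $\bar W$ is the identity on the complement and has norm $O(K)$. So only the coarse–coarse part needs attention.

The matrices $E_{ab}=U_a^TY_{ab}V_b$ have zero marginals. Summing these over one side of an edge gives $E_{ab}=E_{ba}$. The coarse quadratic form of $\mathcal Y$ is therefore

$$-2\sum_{\text{edges }ab}(x_a-x_b)^TE_{ab}(y_a-y_b).$$

Write its matrix as $\nabla^T\mathcal E\nabla$, where $\nabla z$ lists the edge differences of the coarse part of $z$, scaled by $\sqrt{n_a}$. We have $\|\mathcal E\|_F\le C\|Y\|_F$, because $\|E_{ab}\|_F\le Cn_a\|Y_{ab}\|_F$. Lemma 7 gives $\nabla^T\nabla\preceq CS^\star$, so $\|\nabla\bar W^{1/2}\|\le C$. This proves (16).

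Let $H'$ be $H$ without its last term in (1). Consider any sequence with $\mu\to0$ and $\|\mathcal Y_\mu\|_F=1$. The second terms of $H'$ and $\hat H$ have ratio at most $\kappa_0+o(1)$. After passing to a subsequence, either $\|\mathcal Y_\mu L\|_F\to\infty$ and these terms dominate, or $\mathcal Y_\mu$ converges to a matrix covered by (16). In both cases $H'/\hat H\le CK+o(1)$. Since $H-H'$ has rank at most $k^2$ and $H\succeq\hat H$, we conclude that $\hat\kappa\le CK$. ∎

## V. The Limit of Chordal Decomposition

Every chordal decomposition of (SDP) has a semidefinite block of size at least $\operatorname{tw}(\Omega)+1$. Since $\operatorname{tw}(\mathcal G)\le k(\operatorname{tw}(\Omega)+1)$, the preceding proofs show that the least treewidth of a recovering pattern is $\Theta(\sqrt{nk})$. We now find the constant for growing rank. In this section, $o(\cdot)$ refers to $k\to\infty$ and $k/n\to0$, and random estimates involving it hold in probability.

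### A. Testing a separator with phases

A balanced separator may leave three large components, and splitting them into two sides can lose a constant factor. We avoid this loss by giving the components complex phases.

**Lemma 9.** *Suppose that a certificate exists. Let $D$ be complex and diagonal with $\|D\|\le1$, zero on a vertex set $\Sigma$, and constant on each component of $\Omega-\Sigma$. Then $\|R^TDJR\|\le\|R_\Sigma\|^2$.*

*Proof.* Order $\Sigma$ last. Write $R=[R_1;R_0]$, and let $[A,\ B]$ be the first block row of $\mathcal Y$. From $\mathcal Y^2\preceq I$ we get $BB^T\preceq I-A^2$. Hence $B=(I-A^2)^{1/2}\Xi$ for some $\Xi$ with $\|\Xi\|\le1$.

The equation $(I-A)R_1=BR_0$ now gives

$$R_1=h(A)\Xi R_0+R_+,\qquad AR_+=R_+,$$

where $h(t)=\sqrt{(1+t)/(1-t)}$ for $|t|<1$ and $h(\pm1)=0$.

Off $\Sigma$, the matrix $DJ$ anticommutes with $A$. It sends $R_+$ into the $(-1)$-eigenspace, which is orthogonal to $R_1$. Therefore

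$$R^TDJR=R_0^T\Xi^TDJ\,h(-A)h(A)\,\Xi R_0.$$

The product $h(-A)h(A)$ is an orthogonal projector, and the bound follows. ∎

**Lemma 10.** *Let $D$ be deterministic and diagonal, with $\|D\|\le1$.*

*(a) If $D$ is complex and $\|D\|_F^2=(1-o(1))n$, then $\|G^TDG\|\ge(2-o(1))\sqrt{nk}$.*

*(b) If $D$ is real and traceless with $\|D\|_F^2\le n/4$, then $\|G^TDG\|\le(1+o(1))\sqrt{nk}$.*

*Proof.* We use the moment count behind the semicircle law for Wishart matrices [20]. Let $E=G^TDG-(\operatorname{tr}D)I$. Define $E_j$ in the same way from $D_j\in\{D,\bar D\}$. Wick's formula gives

$$\mathbb E\operatorname{tr}(E_1\cdots E_r)=\sum_\pi k^{\alpha(\pi)}\prod_{\gamma}\operatorname{tr}\prod_{j\in\gamma}D_j.\tag{17}$$

Here $\pi$ pairs the $2r$ Gaussian factors, never within a single $E_j$. It leaves $\alpha(\pi)$ free column indices, and links the $E_j$ into $\beta(\pi)$ cycles $\gamma$, each of length at least two. The free row and column indices form a connected graph with $r$ edges, so $\alpha+\beta\le r+1$.

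A term is thus $o(k(nk)^{r/2})$ unless $\beta=r/2$ and $\alpha=r/2+1$. The remaining terms correspond to the noncrossing pairings of the $E_j$, which always join positions of opposite parity. So words of odd length are negligible. For fixed $r$, with $\mathrm{Cat}_r$ the Catalan number,

$$\nu(E)^{2r}:=k^{-1}\mathbb E\operatorname{tr}(EE^*)^r=(\mathrm{Cat}_r+o(1))(nk)^r.$$

(a) Let $z=\operatorname{tr}D$ and $f=\|G^TDG\|$. The gradient of $f$ has norm at most $2\|G\|$. The Gaussian Poincaré inequality in $L^{2r}$ [21] gives $\|f-\mathbb Ef\|_{2r}\le C_r\sqrt n=o(\sqrt{nk})$.

If $|z|\ge2\sqrt{nk}$, then $\mathbb Ef\ge|z|$ by Jensen's inequality. Otherwise, the negligibility of odd words gives $\nu(zI+E)=\nu(zI-E)+o(\sqrt{nk})$. Since $\nu$ is a norm,

$$\|f\|_{2r}\ge\nu(zI+E)\ge\nu(E)-o(\sqrt{nk}).$$

The claim follows from $\mathrm{Cat}_r^{1/2r}\to2$.

(b) Put $N=\lceil n/4\rceil$, so that $|\operatorname{tr}D^j|\le N$ for $j\ge2$. By (17),

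$$\mathbb E\operatorname{tr}E^{2r}\le\mathbb E\operatorname{tr}(\Gamma^T\Gamma-NI)^{2r},$$

where $\Gamma\in\mathbb R^{N\times k}$ is standard Gaussian. Its singular values lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [22]. Hence

$$(\mathbb E\|E\|^{2r})^{1/2r}\le k^{1/2r}\big(2\sqrt N(\sqrt k+C\sqrt r)+C(k+r)\big).$$

Take $r=\lceil\sqrt k\rceil$ and apply Markov's inequality. ∎

### B. The threshold

**Theorem 11.** *For every $\epsilon\in(0,1)$ there is $C$ such that the following hold under Assumption 1, for $C\le k\le n/C$.*

*(a) If $M$ is a completion of least nuclear norm with probability at least $\epsilon$, then $\operatorname{tw}(\Omega)\ge(2-\epsilon)\sqrt{nk}$.*

*(b) Some pattern with $\operatorname{tw}(\Omega)\le(2+\epsilon)\sqrt{nk}$ succeeds with probability at least $1-\epsilon$.*

*Proof.* It suffices to argue along sequences with $k\to\infty$ and $k/n\to0$.

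(a) Assume that $\operatorname{tw}(\Omega)\le2\sqrt{nk}$. Some bag $\Sigma$ of an optimal decomposition leaves components of size at most $n/2$. Treat each vertex of $\Sigma$ as a further component. No size exceeds half the total, so the sizes are the side lengths of a closed planar polygon, possibly degenerate. We can therefore give the vertices unit phases that are constant on components and sum to zero.

Form $D$ from these phases, with zeros on $\Sigma$. Its traces $\alpha,\alpha'$ over the rows and the columns satisfy $|\alpha+\alpha'|\le|\Sigma|$. By (3), applied to real and imaginary parts, $|\alpha-\alpha'|\le\|G^TDJG\|+O(\sqrt{nk})$. The same estimate and $\|T_i-I\|=o(1)$ give

$$\|R^TDJR-G^TDJG\|=o\big(|\alpha|+|\alpha'|+\sqrt{nk}\big)=o\big(\|G^TDJG\|+\sqrt{nk}\big).$$

Lemma 10(a) now yields $\|R^TDJR\|\ge(2-o(1))\sqrt{nk}$. On the other hand, (3) and (4) give $\|R_\Sigma\|^2\le|\Sigma|+o(\sqrt{nk})$. A certificate exists with probability at least $\epsilon$, so Lemma 9 forces $|\Sigma|\ge(2-o(1))\sqrt{nk}$.

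(b) Fix a small $\delta>0$ and put $h=\lceil1/\delta\rceil$. Use the sequence $\ell_d$ with $w=\sqrt{pk}$. Choose $A$ so that the block estimates and (15) fail with probability at most $\epsilon/2$. This choice does not depend on the starting depth. Then fix $d_0$ such that eventually $\ell_{d_0}\le\delta\sqrt{nk}$.

Create $2^{d_0}$ *stations*. Station $i$ consists of blocks $(i,1),\dots,(i,h)$, each of size $b=\lceil(1+\delta)\sqrt{nk}/h\rceil$. Join $(i,j)$ to $(i+1,j)$. Divide the remaining indices evenly among the stations, and turn each share into a tree by the recursion of Section IV-C, starting at depth $d_0$. Join the root of tree $i$ to every block of station $i$.

Let $\Psi_i$ be the total imbalance of the first $i$ stations and their trees. This set has equally many rows and columns, so (5) and Lemma 10(b) give $\|\Psi_i\|\le(1+o(1))\sqrt{nk}$. Send the flow $\Psi_i/h$ from $(i,j)$ to $(i+1,j)$. Within each tree, use the subtree sums.

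Conservation then determines the flow from each root to its station. Each station block has imbalance $o(\sqrt{nk})$. So each of these $h$ edges carries $1/h$ of the tree's imbalance, up to $o(\sqrt{nk})$.

At a station block, the flow norms sum to at most $(2+\delta+o(1))\sqrt{nk}/h$, whereas $\lambda_{\min}(P_a+Q_a)=(2-o(1))b$. At a tree block, they sum to at most $(3/20+o(1))n_a$. Lemma 6 therefore gives success.

Finally, we build a tree decomposition. Use one bag for each tree edge, and one for each station together with its root. Pass from one station to the next by replacing one block at a time. Counting both rows and columns, the largest bag has size at most

$$\max\{12\ell_{d_0},\ 2hb+6\ell_{d_0},\ 2(h+1)b\}\le(2+O(\delta))\sqrt{nk}.$$

Taking $\delta$ small completes the proof. ∎

## VI. Conclusion

For Gaussian matrix completion on a pattern fixed in advance, the sparse preconditioner of Zhang and Lavaei obeys a tight trade-off. Condition number $O(K)$ can be obtained with $O(n^3k^3/K^3+n^{3/2}k^{9/2})$ factorization flops, and no recovering pattern or elimination ordering does better in order. The second term comes from the random imbalance between the two factors, which also sets the treewidth threshold at $2\sqrt{nk}$ for $1\ll k\ll n$.

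The results concern exact recovery and the limit of the central path. They bound the condition number that enters the PCG estimate, and do not lower-bound the number of iterations actually taken. The corresponding trade-off for incomplete factorizations remains open.
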